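# Short Proofs for Failure-Aware Placement

Claude

*Autonomous unpublished manuscript*

## Abstract

Failure-aware placement assigns N identical tasks to capacitated machines so that few tasks are lost when parts of a data center fail. Korupolu and Rajaraman (SPAA 2016) proved three main results on this problem. We give a short proof of each.

For a single level of failure domains and an adversary with a weight budget, we obtain PTASes for RobustFAP and its all-or-nothing variant. For hierarchies with positive weights, where the placement and the adversary are both fractional, we compute a placement that is optimal for every budget by one upward and one downward pass over the tree. For hierarchies whose nodes fail independently, and any fixed ε > 0, we compute in polynomial time a placement that loses at most (1+ε)F tasks with probability at least OPT − ε. Here OPT is the best achievable probability of losing at most F. This last result holds at any depth. It replaces the earlier factor L+ε for L levels and answers a question of Korupolu and Rajaraman.

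## 1. Introduction

Machines in a data center share racks, switches and power supplies, so one fault can remove many tasks of a job. A scheduler should spread the tasks, while allowing for differences in capacity and reliability. Korupolu and Rajaraman [10] formalized this problem for adversarial and for random failures. They single out three results as their main ones: Theorems 4, 5 and 6 of [10].

We reprove all three. The proofs are independent of one another and assume no lemma of [10]. The outside tools are LP duality, the knapsack FPTAS, the ellipsoid method and Hoeffding's inequality.

### 1.1 Problem setup

There are n failure domains, and domain v has an integer capacity C_v. In a *single-level* instance the domains are disjoint. In a *hierarchy* they are the nodes of a tree with root r, and tasks sit at the leaves. We write T_v for the subtree at v. Sums and products over u range over the children of v.

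A *placement* P distributes N tasks so that the load P(v) of each domain is at most C_v. Loads are integers unless we call the placement fractional. We assume that N tasks fit and that all numbers are given in binary. For a vector x and a set S, x(S) is the sum of x over S.

In the proofs, k = 1/ε is an integer and k ≥ 3. Constant factors in front of ε are removed by rescaling.

### 1.2 Overview of results and techniques

**Adversarial failures.** Each domain of a single-level instance has an integer weight w_i ≥ 0. An *attack* is a set S with w(S) ≤ W. For x ≥ 0, let loss(x) be the maximum of x(S) over all attacks.

**Definition 1.** RobustFAP asks for a placement of minimum loss. AllOrNoneRobustFAP asks for a set A of domains with C(A) ≥ N that minimizes the loss when the domains of A are filled and the others are empty.

**Theorem 1.** *RobustFAP and AllOrNoneRobustFAP have PTASes. Up to a factor polynomial in the input length, their running times are n^{O(1/ε)} and n^{O(1/ε³)}.* (Section 2)

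The RobustFAP scheme of [10] rounds loads geometrically and divides them into small, medium and large. It enumerates the small loads, the large loads and the adversary's replies, and treats medium loads through max-min fairness. We keep only the enumeration of small loads. All other loads can be rounded up at little cost, so one linear program finds them.

**Failure domain hierarchies.** Now each node of a tree has an integer weight w_v > 0. A fractional attack is a vector x ≥ 0 with Σ x_v w_v ≤ W whose sum along every leaf-to-root path is at most 1. Let loss_W(P) be the maximum of Σ x_v P(v) over such x.

**Definition 2.** HierFracRobustFAP asks for a fractional placement that minimizes loss_W.

The *vulnerability* of a leaf in T_v is the largest ratio P(t)/w_t on its path to v. A node t is *full* if P(t) = C_t. We call P *fair* if, for every v, each leaf whose vulnerability in T_v is not the largest has a full node on that path strictly below v. Hierarchical max-min fairness, as defined in [10], asks that the leaf itself be full, and so implies this condition.

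**Theorem 2.** *For HierFracRobustFAP:*

*(a) a fractional placement that is optimal for all W simultaneously can be computed in polynomial time;*

*(b) every fair fractional placement is optimal for all W.* (Section 3)

Part (a) uses a new two-pass algorithm. Part (b) is the optimality statement for the Generalized Spreading algorithm of [10], which is built to maintain fairness. The original proof analyzes extreme points of the adversary's LP, then makes a lexicographic exchange argument and a uniqueness argument. We dualize the LP once, after which each part is an induction on the tree.

**Probabilistic failures.** Each node v fails independently with a rational probability p_v. A leaf is *dead* if it or one of its ancestors fails. Let X_P be the number of tasks on dead leaves.

**Definition 3.** Given an integer F ≥ 0, HierProbFAP asks for a placement that maximizes Pr[X_P ≤ F]. ProbFAP is the case of a star whose root never fails.

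**Theorem 3.** *For every fixed ε > 0 and hierarchies of any depth, a placement P with*

Pr[X_P ≤ (1+ε)F] ≥ OPT − ε

*can be computed in polynomial time, where OPT is the optimum of HierProbFAP. The time is (2^d n)^{O(d)} times a polynomial in the input length, with d = O(ε⁻² log(1/ε)).* (Section 4)

Theorem 6 of [10] has (L+ε)F in place of (1+ε)F, and is polynomial only for a constant number L of levels. Its proof applies Poisson approximation level by level, with separate treatment of heavy and light items. We instead track d values of the generating function of the loss. These values obey an exact recursion on the tree, so the levels never have to be separated.

### 1.3 Related work

Our comparisons are with the conference version of [10]. We have not seen the full version, to which it defers the all-or-nothing proof.

**Knapsack interdiction.** AllOrNoneRobustFAP is a special case of knapsack interdiction. Chen, Wu and Zhang [3] gave a PTAS for that problem, extending work of Caprara et al. [2]. Weninger [14] gave a much simpler algorithm with ratio 2+ε. Our handling of large domains in Section 2.2 follows [3]. For small domains we replace their linear program by a prefix of a sorted list. Lemma 1 and the enumeration of small loads come from [10]. Running the ellipsoid method with a knapsack FPTAS as its oracle goes back to Karmarkar and Karp [9].

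**Max-min fairness.** Dualizing a fractional adversary is standard in interdiction [4, 14]. Our downward pass is a form of water-filling, related to the lexicographically optimal flows and bases of Megiddo [13] and Fujishige [5].

**Stochastic optimization.** The probabilistic algorithm of [10] builds on Li and Yuan [12]. Ours uses the earlier idea of Li and Deshpande [11], who approximate a threshold by a short sum of exponentials. They treat sums of independent variables and use Fourier series. We use a Bernstein polynomial [1], and observe that the method survives the dependence created by a hierarchy. Keeping one partial solution per grid cell is the usual trimming of a dynamic program [8, 15].

## 2. Approximation schemes for RobustFAP and AllOrNoneRobustFAP

We use two standard facts.

**Fact 1** (knapsack FPTAS [8]). *Given a rational x ≥ 0, an attack S with loss(x) ≤ (1+ε)x(S) can be found in time polynomial in the input length and 1/ε.*

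**Fact 2** (ellipsoid method [6, Theorem 6.4.1]). *Let Q ⊆ ℝⁿ be defined by a system of rational inequalities, each of polynomial bit length. Suppose a polynomial-time routine, given a rational x, either accepts x or returns an inequality of the system that x violates. Then in polynomial time we can find an accepted point or conclude correctly that Q is empty.*

The routine in Fact 2 may accept points outside Q. Until its first acceptance it behaves as a separation oracle, and at that point we stop.

For each problem we give a *test* for an integer F. The test either rejects or returns a solution of loss at most (1+O(ε))F, and it never rejects when F ≥ OPT. Binary search over [0, ΣC_i] then finds an accepted F ≤ OPT, which proves Theorem 1.

### 2.1 RobustFAP

Number the domains so that w_1 ≤ … ≤ w_n.

**Lemma 1.** *Some optimal placement has the form P\*(j) = min{C_j, f(j)} with f nondecreasing and integer-valued.*

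*Proof.* Among optimal placements, let P\* maximize Σ j·P\*(j). Suppose that i < j, P\*(i) > P\*(j) and P\*(j) < C_j. Move one task from i to j.

An attack S gains only if it contains j but not i, and then it gains one task. In that case S − j + i is also an attack, and before the move it already removed at least P\*(S) + 1 tasks. So the loss does not increase, contradicting the choice of P\*. Hence f(j) = max_{i≤j} P\*(i) has the required property. □

**The test.** Try each of the at most (n+1)^k nondecreasing maps g: {1,…,n} → {0,…,k}. Put b_j = min{C_j, g(j)}, and let Q_g be defined by

- x_j = b_j if b_j < k, and k ≤ x_j ≤ C_j if b_j = k;
- Σ x_j ≥ N;
- x(S) ≤ F for every attack S.

Apply Fact 2 with the following routine. Check the first two groups of constraints directly. Then compute an attack S by Fact 1. Return its constraint if x(S) > F, and accept otherwise. An accepted x has loss(x) ≤ (1+ε)F.

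Round an accepted x up. Capacities are still respected. Every fractional coordinate is at least k, so each coordinate grows by a factor of at most 1+ε. Deleting surplus tasks gives a placement of loss at most (1+ε)²F.

For g = min{f, k} we have b_j = min{P\*(j), k}. Thus Q_g contains P\* when F ≥ OPT, and the test does not reject. □

### 2.2 AllOrNoneRobustFAP

Domains with w_i > W cannot be attacked, so we take them all and reduce N accordingly. Of the rest, we discard those with C_i = 0 or C_i > F. No solution of loss at most F needs them.

Call a domain *small* if C_i ≤ εF, and sort the small domains by nonincreasing w_i/C_i. Divide the others into *classes* with capacities in (tε²F, (t+1)ε²F], for integers k ≤ t < k². Capacities within a class differ by a factor of at most 1+ε. Sort each class by nondecreasing weight.

A *candidate* consists of a prefix of the small domains and, from each class, one of the following:

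- fewer than k domains;
- k domains together with all that follow the last of them.

There are n^{O(k³)} candidates.

**Lemma 2.** *If a set A\* has loss at most F, then some candidate A has C(A) ≥ C(A\*) and loss at most (1+3ε)F.*

*Proof.* In each class choose the first k members of A\* and all that follow, or just the members of A\* if it has fewer than k there. Let D be the set of small domains of A\*, and choose the shortest prefix B with C(B) ≥ C(D). The resulting candidate has C(A) ≥ C(A\*). We turn any attack S ⊆ A into an attack S\* ⊆ A\*.

Suppose S has s members in some class. The first s members of A in that class weigh no more. We have s < k, since otherwise the first k would be an attack inside A\* of capacity greater than kεF = F. So these s domains lie in A\*. Substituting them loses a factor of at most 1+ε in capacity.

If B is empty we are done. Otherwise delete its last domain from both B and S, losing at most εF, and call the shorter prefix B′. Let U = S ∩ (B′ ∖ D). Since C(B′) < C(D), we have C(U) ≤ C(D ∖ B′).

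Replace U by an inclusion-maximal U\* ⊆ D ∖ B′ with C(U\*) ≤ C(U). By maximality this loses at most εF. Also w(U\*) ≤ w(U), because no small domain outside B′ has a larger ratio w_i/C_i than one inside.

Therefore C(S) ≤ (1+ε)C(S\*) + 2εF ≤ (1+3ε)F. □

**The test.** Accept a candidate A if C(A) ≥ N and the attack that Fact 1 finds against it removes at most (1+3ε)F tasks. An accepted candidate has loss at most (1+ε)(1+3ε)F. By Lemma 2, some candidate is accepted when F ≥ OPT. This completes the proof of Theorem 1. □

## 3. Hierarchical RobustFAP

### 3.1 The adversary's dual

For bounds b(v) ≥ 0 on the nodes and λ ≥ 0, define

φ_v^b(λ) = min{ b(v), λw_v, Σ_u φ_u^b(λ) },

where the sum is omitted at a leaf. By induction, these functions are concave, nondecreasing, piecewise linear and zero at λ = 0.

We use two choices of b: the loads of a fractional placement P, and the capacities. Write c_v = φ_v^C. For large λ, c_v equals a constant c_v(∞), the largest number of tasks that fit in T_v.

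**Lemma 3.** *For every fractional placement P,*

loss_W(P) = min_{λ≥0} ( λW + N − φ_r^P(λ) ).

*Proof.* The dual of the adversary's LP has a variable λ ≥ 0 and a variable y_ℓ ≥ 0 for each leaf ℓ. Write y(v) for the sum of y over the leaves of T_v. The dual minimizes λW + y(r) subject to y(v) ≥ P(v) − λw_v for all v.

For fixed λ, the least value of y(v) that meets the constraints in T_v is

h_v = max{ 0, P(v) − λw_v, Σ_u h_u }.

Indeed, each term is a lower bound. To attain the maximum, combine the children's solutions and add any shortfall to one leaf. Thus P(v) − h_v satisfies the recursion for φ_v^P(λ), and h_r = N − φ_r^P(λ). □

Since loads are at most capacities, every fractional placement satisfies

φ_v^P(λ) ≤ min{ P(v), c_v(λ) }.  (1)

Call P *tight at v* if equality holds for all λ. At the root, the right side is min{N, c_r(λ)}, which does not depend on P. By Lemma 3, **a placement that is tight at the root is optimal for every W.**

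Every placement is tight at the leaves. At an internal node, since P(v) ≤ C_v, equality holds in (1) whenever

min{ P(v), Σ_u φ_u^P(λ) } = min{ P(v), Σ_u c_u(λ) }.  (2)

### 3.2 A two-pass algorithm

1. Going up the tree, compute the functions c_v.
2. Set P(r) = N. Going down, find at each internal node v the least λ_v with Σ_u c_u(λ_v) = P(v), and give each child u the load P(u) = c_u(λ_v).

The second pass maintains P(v) ≤ c_v(∞). Hence each λ_v exists by continuity, and all capacities are respected.

*Proof of Theorem 2(a).* Suppose P is tight at the children of v. Since each c_u is nondecreasing,

Σ_u φ_u^P(λ) = Σ_u c_u(min{λ_v, λ}) = min{ P(v), Σ_u c_u(λ) }.

This gives (2), so by induction P is tight at the root.

For the running time, a concave piecewise linear function is the minimum of its pieces, and each node contributes at most two new ones. So c_v has at most 2|T_v| breakpoints. Its slopes are sums of weights and its intercepts are sums of capacities. Each downward step applies an affine map formed from these numbers, so bit lengths remain polynomial. □

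### 3.3 Fair placements

*Proof of Theorem 2(b).* Let P be fair. Let μ_v be the maximum of P(t)/w_t over t in T_v, which is the largest vulnerability in T_v. The recursion shows that φ_v^P(λ) = P(v) if and only if λ ≥ μ_v. In particular, (1) is an equality for λ ≥ μ_v.

Now let λ < μ_v, and assume by induction that P is tight at the children of v.

If μ_v = P(v)/w_v, then φ_v^P(μ_v) = μ_v w_v. Concavity gives φ_v^P(λ) ≥ λw_v ≥ c_v(λ), so (1) is an equality.

If μ_v > P(v)/w_v, we claim that φ_u^P(λ) = c_u(λ) for every child u, which gives (2).

- If μ_u = μ_v, then φ_u^P(λ) < P(u), and tightness at u proves the claim.
- If μ_u < μ_v, no leaf of T_u has the largest vulnerability in T_v. By fairness, each such leaf has a full node on its path to u. So no more tasks fit in T_u, that is, P(u) = c_u(∞) ≥ c_u(λ). Tightness at u again proves the claim. □

## 4. Probabilistic failures: a bicriteria approximation at any depth

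By inserting nodes with capacity N that never fail, we may assume that every node has at most two children. This at most doubles n. Fix an optimal placement P\*.

### 4.1 Rounding the loads and the threshold

**Labels.** Let K = n/ε. A *labeling* a gives each leaf a label in {0,…,2K}. A label t < 2K allows up to ⌊tF/K⌋ tasks on the leaf, and the label 2K allows up to N. Let Y^a be the total label of the dead leaves. If P obeys these allowances, then

Y^a ≤ (1+2ε)K implies X_P ≤ (1+2ε)F,  (3)

because in that event no dead leaf has the label 2K.

Let a\* give each leaf ℓ the least label that allows P\*(ℓ). If P\*(ℓ) ≤ F, this label is at most ⌈K·P\*(ℓ)/F⌉, and it is 0 when F = 0. Summing over the dead leaves,

X_{P\*} ≤ F implies Y^{a\*} ≤ K + n = (1+ε)K.  (4)

Define the *room* R_v(a) as min{C_v, allowance of v} at a leaf, and as min{C_v, Σ_u R_u(a)} at an internal node. A placement obeying a exists exactly when R_r(a) ≥ N, and one can then be found top-down. In particular, R_r(a\*) ≥ N.

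**The threshold.** Let z = 1 − 1/K and d = ⌈2048 ε⁻² ln(1/ε)⌉.

**Lemma 4.** *There is an explicit integer polynomial q(t) = Σ_{j≤d} q_j t^j with Σ|q_j| ≤ 3^d such that, for all y ≥ 0,*

1[y ≤ (1+ε)K] − ε ≤ q(z^y) ≤ 1[y ≤ (1+2ε)K] + ε.

*Proof.* Let α = z^{K+n} and β = z^{K+2n}. We have α ≥ z^{2K} ≥ 1/16 and zⁿ ≤ e^{−ε} ≤ 1 − ε/2. Hence α − β ≥ ε/32. Define

q(t) = Pr[ Bin(d,t) ≥ d(α+β)/2 ].

Hoeffding's inequality [7] bounds the probability that Bin(d,t)/d deviates from t by at least s in a given direction by exp(−2ds²). For s = ε/64 this is at most ε. So q ≥ 1 − ε on [α,1] and q ≤ ε on [0,β]. As 0 ≤ q ≤ 1 on [0,1], the two inequalities follow.

Finally, q is a sum of some of the terms binom(d,i) t^i (1−t)^{d−i}. Therefore Σ|q_j| ≤ Σ_i binom(d,i) 2^{d−i} = 3^d. □

### 4.2 The dynamic program

Consider a labeling a of the leaves of T_v, with total label a(v). Let Y_v be the total label of the leaves killed by failures inside T_v, and let m_{v,j}(a) = E[z^{jY_v}], a number in [0,1]. Conditioning on whether v fails gives

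m_{v,j}(a) = p_v z^{j·a(v)} + (1 − p_v) Π_u m_{u,j}(a),  (5)

where the product is 1 at a leaf. Put δ = ε/(3^d n). The *signature* of a is

( a(v), ⌊m_{v,1}(a)/δ⌋, …, ⌊m_{v,d}(a)/δ⌋ ).

We build a list of labelings at each node, from the leaves up.

1. At a leaf, generate all 2K+1 labels. At an internal node, generate all combinations of one entry from each child's list.
2. For each signature, keep only one generated labeling, of largest room.

**Lemma 5.** *The list at v contains a labeling a with*

a(v) = a\*(v), R_v(a) ≥ R_v(a\*), *and* |m_{v,j}(a) − m_{v,j}(a\*)| ≤ |T_v|δ *for all j ≤ d.*

*Proof.* At a leaf, a\* itself is generated. At an internal node, combine the labelings that induction supplies for the children. The result has the right total and at least the required room.

For numbers in [0,1] we have |xy − x′y′| ≤ |x − x′| + |y − y′|. So by (5), the error of this labeling in each m_{v,j} is at most Σ_u |T_u|δ = (|T_v| − 1)δ.

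In both cases, the labeling kept for the same signature has the same total and at least as much room. Each of its values m_{v,j} differs by less than δ more. □

*Proof of Theorem 3.* Among the labelings in the root's list with R_r(a) ≥ N, choose one that maximizes

Φ(a) = E[q(z^{Y^a})] = Σ_j q_j m_{r,j}(a).

Output a placement P that obeys it. By Lemma 5 such a labeling exists, and Φ(a) ≥ Φ(a\*) − 3^d nδ = Φ(a\*) − ε. Using (3), Lemma 4 and (4),

Pr[X_P ≤ (1+2ε)F] ≥ Φ(a) − ε ≥ Φ(a\*) − 2ε ≥ OPT − 3ε.

Each list has at most (2Kn+1)(1/δ+1)^d = (2^d n)^{O(d)} entries, and each node combines at most two lists. The arithmetic is exact and of polynomial length: m_{v,j}(a) has a denominator dividing K^{j·a(v)} times the product of the denominators of the failure probabilities in T_v. Replacing ε by ε/3 gives the theorem. □

## 5. Conclusions and open problems

Each of the three main results of [10] follows from one observation. Loads of at least 1/ε can be rounded up, the fractional adversary has a one-parameter dual, and generating functions pass exactly through a tree of independent failures. The last observation also removes the dependence on the number of levels.

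The running times in Theorems 1 and 3 remain impractical for small ε, and our RobustFAP scheme relies on the ellipsoid method. We leave open whether the slack (1+ε)F in Theorem 3 can be removed, and whether integral placement in a hierarchy against an integral adversary has a PTAS.
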